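\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}

\title[When convergence replaces transversality]{When convergence replaces transversality: scalar separable concave problems with an indefinite integral on time scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study undiscounted infinite horizon variational problems on time scales. The Lagrangian is concave, coercive and separable in a scalar function $x$, its nabla derivative and its indefinite integral $z$. The derivative enters through an even function multiplied by a weight, and the other two terms may grow arbitrarily fast in time. For weights of bounded variation we prove, on every time scale, that a path is a weak maximizer if and only if it is an extremal that converges to the steady state. We determine exactly the time scales on which this holds for all weights; $q^{\mathbb{N}_0}$ is one of them precisely when $q\ge2$. On the half-line, every unbounded $C^1$ weight admits a counterexample. For quadratic Lagrangians with constant weight on the half-line, we also find the sharp growth exponents under which square integrability of $z$ selects the maximizer.
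\end{abstract}

\maketitle

\section{Introduction}

Optimization on time scales treats continuous, discrete and irregularly sampled models within one theory \cite{BP,MMT}. When the horizon is infinite, many solutions of the Euler--Lagrange equation share the same initial state, and a condition at infinity has to select the optimal one. Dryl and Torres \cite{DT}, extending \cite{MMT,MT}, looked for such a condition when the Lagrangian depends on an indefinite integral. We take up their question for the problem
\begin{equation}\label{eq:P}
\int_a^\infty\Big[\beta x^\rho(t)-r(t)K\big(x^\nabla(t)\big)-P\big(t,x^\rho(t)\big)-Q\big(t,z(t)\big)\Big]\nabla t\longrightarrow\max,
\end{equation}
where $x$ is scalar, $x(a)=x_a$, and
\[
z(t)=z_a+\int_a^t x^\rho(\tau)\nabla\tau .
\]
Here $r\ge1$ and $K$ is even. The functions $K$, $P$, $Q$ are convex, minimal at the origin and coercive uniformly in $t$; see (H1) and (H2) below. No upper bound is placed on $P$ or $Q$.

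The conditions of \cite{DT} are necessary ones, and they rest on hypotheses about the interchange of limits along the unknown optimum. Like other transversality conditions \cite{BDP,Kam,Khl}, they involve the multipliers, whose behavior at infinity is known to be delicate \cite{Hal}. In applications a simpler rule is common: one takes the extremal for which
\begin{equation}\label{eq:C}
\lim_{t\to\infty}x(t)=0\quad\text{and}\quad\lim_{t\to\infty}z(t)=0 .
\end{equation}
For autonomous concave problems this rule is classical \cite{CHL,Roc}. With arbitrary dependence on time, however, \eqref{eq:C} gives no a priori bound on the multipliers. If $z$ is absent, the rule is saved by a maximum principle: the distance between two extremals with the same initial point cannot decrease. If $z$ is present, the Euler--Lagrange equation has order four and its solutions may oscillate. For a quadratic Lagrangian on the half-line it reads
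\begin{equation}\label{eq:4}
(rz'')''-(p_1z')'+p_0z=0,\qquad p_0,p_1\ge0 .
\end{equation}
The closest earlier results that we know concern this equation. Kauffman \cite{Kau76} proved that a nontrivial solution with $z(a)=z'(a)=0$ is eventually bounded away from zero, provided that \eqref{eq:4} has a nonoscillatory solution. For $r\equiv1$ and $p_0\ge1$, a limit-point criterion of Everitt \cite{Eve} shows that such a solution is not square integrable if $p_1=O(t^2)$; see also the survey \cite{Dev}.

We prove that \eqref{eq:C} is always necessary (Theorem~\ref{th:nec}). If $r$ has bounded variation, in particular if it is constant, then \eqref{eq:C} is also sufficient for an extremal to be optimal (Theorem~\ref{th:main}). This holds on every time scale, with no nonoscillation hypothesis and no upper bound on $P$ or $Q$. For arbitrary weights, sufficiency holds exactly on the time scales that we call sparse (Theorem~\ref{th:sparse}). On the half-line it fails, for suitable $P$ and $Q$, as soon as a $C^1$ weight is unbounded, however slowly it grows (Theorem~\ref{th:weight}). Finally, for quadratic Lagrangians with $r\equiv1$ on the half-line, the condition $z\in L^2$ selects the maximizer if $p_0=O(t^2)$ or $p_1=O(t^{5/2})$, and neither exponent can be raised (Theorem~\ref{th:L2}). We do not treat vector unknowns or the general integrand allowed for $z$ in \cite{DT}. With two iterated integrals the rule is false even for a constant weight (Example~\ref{ex:two}).

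Section~\ref{sec:pre} recalls the facts from the nabla calculus that we use. Section~\ref{sec:main} contains the statements and proofs.

\section{Preliminaries}\label{sec:pre}

Throughout, $\T$ is a closed subset of $\R$ with $\min\T=a$ and $\sup\T=+\infty$. Intervals are intersected with $\T$ unless they are called real. Our general reference is \cite{BP}.

\begin{definition}[e.g., Sections 1.1 and 8.4 of \cite{BP}]
For $t\in\T$ put $\sigma(t)=\inf\{s\in\T:s>t\}$ and $\rho(t)=\sup\{s\in\T:s<t\}$, with $\rho(a)=a$. Write $\nu(t)=t-\rho(t)$ and $f^\rho=f\circ\rho$. The point $t$ is left-scattered if $\rho(t)<t$ and left-dense otherwise; right-scattered and right-dense points are defined in the same way with $\sigma$. For continuous $f$, the nabla derivative $f^\nabla(t)$ is $(f(t)-f^\rho(t))/\nu(t)$ at a left-scattered point and the limit of the difference quotients at a left-dense point. A function is ld-continuous if it is continuous at left-dense points and has finite right limits at right-dense points. We write $f\in C^1_{ld}$ if $f^\nabla$ exists and is ld-continuous.
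\end{definition}

\begin{theorem}[e.g., Theorems 8.41 and 8.45 of \cite{BP}]
Nabla differentiable functions satisfy $(fg)^\nabla=f^\nabla g+f^\rho g^\nabla$. An ld-continuous function is the nabla derivative of its indefinite nabla integral.
\end{theorem}

We also use the Lebesgue nabla integral \cite{Gus}. For real $\theta\ge a$ let $\theta^+=\min\{t\in\T:t\ge\theta\}$ and $\theta^-=\max\{t\in\T:t\le\theta\}$. For $b<c$ in $\T$,
\[
\int_b^cf(t)\nabla t=\int_b^cf(\theta^+)\,d\theta,\qquad
\int_b^cf^\rho(t)\nabla t=\int_b^cf(\theta^-)\,d\theta .
\]
Thus $]b,c]$ has measure $c-b$, and the nabla integral of a nondecreasing function of a real variable is at least its ordinary integral. By Fubini's theorem, the integrated product rule holds for indefinite integrals of locally integrable functions.

If $z^\nabla=x^\rho$ with $x$ continuous, we extend $z$ to real arguments by $z(\tau)=z(a)+\int_a^\tau x(\theta^-)\,d\theta$. The extension is affine on each gap of $\T$. At $t\in\T$ its left derivative is $x^\rho(t)$ and its right derivative is $x(t)$.

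\begin{lemma}\label{lem:dep}
Let $M$ be an integrable matrix function on $]b,c]$. Given $Y(b)$, the equation $Y(t)=Y(b)+\int_b^tMY^\rho\nabla\tau$ has exactly one solution on $[b,c]$. It depends continuously, in the uniform norm, on $M\in L^1$.
\end{lemma}

\begin{proof}
If $\Phi(t)=\int_b^t|M|\nabla\tau$, then $\int_b^t|M|(\Phi^\rho)^k\nabla\tau\le\Phi(t)^{k+1}/(k+1)$. Hence the $k$th term of the Picard series is bounded by $|Y(b)|\Phi(c)^k/k!$. Each term is continuous in $M$, and the same estimate gives uniqueness.
\end{proof}

\section{Main Results}\label{sec:main}

Let $\beta,x_a,z_a\in\R$. We consider problem \eqref{eq:P} under the following standing hypotheses.
\begin{enumerate}
\item[(H1)] The function $K\in C^1(\R)$ is even and strictly convex, $K(0)=0$, and $K(v)/|v|\to\infty$ as $|v|\to\infty$. The weight $r:\T\to[1,\infty[$ is continuous.
\item[(H2)] The functions $P(t,u)$, $Q(t,w)$ and their partial derivatives $P_u$, $Q_w$ are continuous on $\T\times\R$. For each $t$, the functions $P(t,\cdot)$ and $Q(t,\cdot)$ are convex, vanish at $0$, and are bounded below by a fixed function $\omega$ that has the properties required of $K$.
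\end{enumerate}
We write $F=(K')^{-1}$, which is odd, continuous and increasing. We denote by $K^*$ the convex conjugate of $K$, and by $J_T(x)$ the integral in \eqref{eq:P} taken from $a$ to $T$.

\begin{definition}[cf.\ \cite{DT}]
A path $x$ is admissible if $x\in C^1_{ld}$ and $x(a)=x_a$. An admissible path $x_\star$ is a weak maximizer if $\liminf_{T\to\infty}\big(J_T(x)-J_T(x_\star)\big)\le0$ for every admissible $x$.
\end{definition}

\begin{definition}
An admissible path $x$ is an extremal if there are $m,s\in C^1_{ld}$ such that, for $t>a$,
\begin{equation}\label{eq:EL}
z^\nabla=x^\rho,\qquad m=rK'(x^\nabla),\qquad m^\nabla=P_u(t,x^\rho)+s^\rho,\qquad s^\nabla=-Q_w(t,z).
\end{equation}
By a solution of \eqref{eq:EL} we mean any such quadruple $(z,x,m,s)$, with arbitrary initial values.
\end{definition}

System \eqref{eq:EL} is the Euler--Lagrange equation of \cite{DT}, except that the constant of integration in $s$ is left free. The zero quadruple is a solution.

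Our first lemma describes how two solutions can approach each other. Its monotone function $E$, and the tracking of signs, are classical tools for linear equations of order four \cite{LN}.

\begin{lemma}\label{lem:osc}
Let $(z,x,m,s)$ be the difference of two solutions of \eqref{eq:EL}, and let $E=xm-zs$. Then $E^\nabla\ge mx^\nabla\ge0$.

Suppose that $E(t_0)=e_0>0$ for some $t_0$ and that $\liminf_{t\to\infty}|z(t)|=0$. Then there are points $b_0<c_0<b_1<c_1<\cdots$ of $\T$ tending to infinity, and alternating signs $\varsigma_j$, with the following properties. Put $A_j=|z(b_j)|$, $S_j=|s(b_j)|$ and $v_j=|x(c_j)|$. After the quadruple is multiplied by $\varsigma_j$:
\begin{enumerate}
\item[(i)] $z(b_j)=A_j$, $s(b_j)=-S_j$, $x(b_j)\le0$, and $A_jS_j\ge e_0$;
\item[(ii)] $m(t)\le-S_j(t-b_j)$ on $[b_j,c_j]$, $x(c_j)=-v_j<0$, $z(c_j)\le0$, and $A_j\le v_j(c_j-b_j)$;
\item[(iii)] if $j\ge1$, then $x>0$ and $z\ge0$ on $[c_{j-1},b_j[$, and $m(t)\ge-S_j(t-c_{j-1})$ on $[c_{j-1},b_j]$.
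\end{enumerate}
\end{lemma}

\begin{proof}
The functions $m$ and $x^\nabla$ have the same sign. Moreover,
\[
m^\nabla=f(t,x^\rho)+s^\rho,\qquad s^\nabla=-g(t,z),
\]
where $f(t,\cdot)$ and $g(t,\cdot)$ are nondecreasing and vanish at $0$, and $f(t,u)\to0$ as $u\to0$, locally uniformly in $t$. These properties survive a change of sign of the quadruple. The product rule gives
\[
E^\nabla=mx^\nabla+x^\rho f(t,x^\rho)+zg(t,z)\ge mx^\nabla\ge0 .
\]
Consequently, for $t>t_0$,
\begin{equation}\label{eq:half}
x^\rho m-zs=E-\nu mx^\nabla\ge E^\rho\ge e_0 .
\end{equation}
Call $b>t_0$ a peak if $z(b)>0$, $x^\rho(b)\ge0\ge x(b)$ and $m(b)\le0$.

\emph{Step 1: up to sign, there is a peak.} Suppose first that $|z|$ is nonincreasing on the real half-line $[t_0,\infty[$. We may assume that $z\ge0$ there, so that $x\le0$ and $s$ is nonincreasing. If $s(t_1)<0$ for some $t_1\ge t_0$, then $m^\nabla\le s(t_1)$ after $t_1$. If $s\ge0$ throughout, then $xm\ge e_0$. In both cases $m<0$ eventually. Then $x$ is eventually negative and decreasing, so $z\to-\infty$, a contradiction.

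Hence there are reals $t_0\le\theta_1<\theta_2<\theta_3$ such that $|z(\theta_2)|$ exceeds both $|z(\theta_1)|$ and $|z(\theta_3)|$. Let $b$ be the first point where $|z|$ attains its maximum over the real interval $[\theta_1,\theta_3]$. Since $z$ is affine on gaps, $b\in\T$. We may assume that $z(b)>0$, and then $x^\rho(b)\ge0\ge x(b)$. If $b$ is left-scattered, this gives $x^\nabla(b)\le0$. If $b$ is left-dense, then $x(b)=0$, and $x^\nabla(b)>0$ would make $z$ decrease just before $b$. So $b$ is a peak.

\emph{Step 2: the fall after a peak $b$.} By \eqref{eq:half}, the number $S=-s(b)$ satisfies $z(b)S\ge e_0$. Let $c\le\infty$ be the first point of $\T$ after $b$ where $z\le0$. For $t\in\,]b,c]$ we have $z\ge0$ on $[b,\rho(t)]$, and therefore $s^\rho(t)\le-S$.

Let $d$ be the supremum of the $t\in[b,c]$ such that $m\le0$ on $[b,t]$, and suppose that $d<c$. Then $m(d)\le0$ and $x(d)\le0$. Take $d'=\sigma(d)$ if $d$ is right-scattered, and $d'>d$ close to $d$ otherwise. On $]d,d']$ we have $f(t,x^\rho)<S$, hence $m^\nabla<0$. This contradicts the choice of $d$.

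So $m\le0$ and $x\le0$ on $[b,c]$. It follows that $m^\nabla\le-S$ and $m(t)\le-S(t-b)$, and that $x$ is strictly decreasing. This forces $c<\infty$. We obtain $x(c)<0$, $m(c)<0$ and $z(b)\le|x(c)|(c-b)$.

\emph{Step 3: the next peak.} Change the sign of the quadruple, so that $z(c)\ge0$, $x(c)>0$ and $m(c)>0$. Since $\liminf|z|=0$, there is a first point $b'>c$ with $x(b')\le0$. Since $x>0$ on $[c,b'[$, we have $z(b')>0$, $x^\rho(b')\ge0$ and $x^\nabla(b')\le0$. Thus $b'$ is a peak. On $]c,b']$ we have $x^\rho\ge0$ and $z\ge0$, so $m^\nabla\ge s^\rho\ge s(b')$.

Iterating Steps 2 and 3 gives (i)--(iii). If the $b_j$ had a finite limit, then $z$ would vanish there, which contradicts $A_jS_j\ge e_0$.
\end{proof}

If two extremals are distinct, their difference has $E(a)=0$, and $mx^\nabla>0$ wherever $x^\nabla\neq0$. Hence $E(t_0)>0$ for some $t_0$.

The next result is the central estimate. The same number $S_j$ bounds the braking before a peak from above and the acceleration after it from below. Therefore the speeds $v_j$ cannot tend to zero, whatever $P$ and $Q$ are.

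\begin{corollary}\label{cor:fin}
Let $r$ have bounded variation on $\T$. Then every solution of \eqref{eq:EL} that satisfies \eqref{eq:C} has $E\le0$ on $\T$ and $\int_a^\infty mx^\nabla\nabla t<\infty$.
\end{corollary}

\begin{proof}
Suppose that $E$ is positive somewhere, and apply Lemma~\ref{lem:osc} to the given solution and the zero solution. Since $K$ is even, the relation $x^\nabla=F(m/r)$ survives a change of sign. Fix $j\ge1$ and write $c=c_{j-1}$, $b=b_j$, $S=S_j$ and $T=c_j-b$. Let $r_-$ and $r_+$ be the minimum and the maximum of $r$ on $[c,c_j]$, and put
\[
\lambda_j=\frac{r_+}{r_-},\qquad G(\tau)=\int_0^\tau\theta F(S\theta/r_-)\,d\theta .
\]

By (iii), for real $0\le\theta\le b-c$,
\[
x\big((c+\theta)^-\big)\ge v_{j-1}-\theta F(S\theta/r_-).
\]
The right side decreases in $\theta$, and it is nonpositive at $\theta=b-c$ because $x(b)\le0$. Since $z$ increases from $z(c)\ge0$ to $A_j$, integration gives
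\begin{equation}\label{eq:brake}
A_j\ge v_{j-1}\tau-G(\tau)\qquad\text{for every real }\tau\ge0 .
\end{equation}
On the other hand, integration by parts and (ii) give
\begin{equation}\label{eq:fall}
\begin{split}
A_j&\le-\int_b^{c_j}x^\rho\nabla t=v_jT+\int_b^{c_j}(t-b)x^\nabla\nabla t\\
&\le v_jT-\int_0^T\theta F(S\theta/r_+)\,d\theta=v_jT-\lambda_j^2G(T/\lambda_j).
\end{split}
\end{equation}
Taking $\tau=T/\lambda_j$ in \eqref{eq:brake}, we find $v_j\ge v_{j-1}/\lambda_j$.

Now $\lambda_j\le1+r_+-r_-$, so $\prod\lambda_j<\infty$ and $\inf v_j>0$. This contradicts $x\to0$. Hence $E\le0$, and $\int_a^\infty mx^\nabla\nabla t\le-E(a)$.
\end{proof}

We first obtain the maximizer by the direct method. No restriction on the weight beyond (H1) is needed for this.

\begin{theorem}\label{th:nec}
Problem \eqref{eq:P} has exactly one weak maximizer. It is an extremal and satisfies \eqref{eq:C}.
\end{theorem}

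\begin{proof}
Let $I_T(x)=\int_a^T\big(rK(x^\nabla)+P(t,x^\rho)+Q(t,z)\big)\nabla t$ and $I=I_\infty$, so that $J_T(x)=\beta(z(T)-z_a)-I_T(x)$. We allow for the moment all paths $x(t)=x_a+\int_a^tv\nabla\tau$ with $v$ locally integrable. For these,
\[
z(T)=z_a+x_a(T-a)+\int_a^T(T-t)v(t)\nabla t .
\]

\emph{Existence of a minimizer of $I$.} For large $T$ the functions $1$ and $t$ are linearly independent on $]a,T]$. So a bounded $v$ steers $(x,z)$ to $(0,0)$ in finite time, and $\inf I<\infty$. Since $K$ is superlinear, the derivatives of a minimizing sequence have a subsequence that converges weakly in $L^1$ on every bounded interval. The corresponding $x$ and $z$ converge pointwise. By convexity of $K$ and Fatou's lemma, the limit $x_\star$ minimizes $I$. It is the only minimizer, because $K$ is strictly convex.

\emph{The Euler--Lagrange system.} Let $v_\star$ be the derivative of $x_\star$, and put
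\[
s_0(t)=-\int_a^tQ_w(\tau,z_\star)\nabla\tau,\qquad m_0(t)=\int_a^t\big(P_u(\tau,x_\star^\rho)+s_0^\rho\big)\nabla\tau .
\]
Let $\varphi$ be bounded, vanish outside $\{t\le N,\ |v_\star|\le N\}$, and satisfy $\int\varphi\nabla t=\int t\varphi\nabla t=0$. Adding a multiple of $\varphi$ to $v_\star$ does not change $(x_\star,z_\star)$ for $t\ge N$. After integration by parts, the vanishing of the first variation reads $\int(rK'(v_\star)-m_0)\varphi\nabla t=0$.

Hence $rK'(v_\star)=m_0+k_1+k_2t$ almost everywhere on that set. For large $N$ the constants are uniquely determined, so they do not depend on $N$. Put $m=m_0+k_1+k_2t$ and $s=s_0+k_2$. Then $v_\star=F(m/r)$ almost everywhere. Thus $x_\star$ is admissible and \eqref{eq:EL} holds.

\emph{Every path with $I(x)<\infty$ satisfies \eqref{eq:C}.} Let $|x(t)|\ge\varepsilon$. If $|x|>\varepsilon/2$ on $[t,t+1]$, the tail of $I$ from $t$ is at least $\omega(\varepsilon/2)$. Otherwise it is at least $K(\varepsilon/2)$, by Jensen's inequality. Both are impossible for large $t$, so $x\to0$. If now $|z(t)|\ge\varepsilon$ with $t$ large, then $|z|\ge\varepsilon/2$ on $]t-1,t]$, a set of measure at least $1$. This contributes at least $\omega(\varepsilon/2)$ to a tail of $I$. So $z\to0$.

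\emph{Comparison.} Let $x\ne x_\star$ be admissible. If $I(x)<\infty$, then $J_T(x)-J_T(x_\star)\to I(x_\star)-I(x)<0$. If $I(x)=\infty$, choose $R>|z_a|$ such that $2|\beta u|\le\omega(u)+\omega(R)$ for all $u$. Integrating from the last point of $[a,T]$ where $|z|\le R$, we get $|\beta z(T)|\le|\beta|R+I_T(x)/2$. Hence $J_T(x)\to-\infty$. In both cases $J_T(x)-J_T(x_\star)$ has a limit in $[-\infty,0[$. So $x_\star$ is a weak maximizer and $x$ is not.
\end{proof}

\begin{theorem}\label{th:main}
Assume {\rm(H1)} and {\rm(H2)}, and let $r$ have bounded variation on $\T$. An admissible path is a weak maximizer of problem \eqref{eq:P} if, and only if, it is an extremal satisfying \eqref{eq:C}.
\end{theorem}

\begin{proof}
By Theorem~\ref{th:nec}, it is enough to show that two extremals satisfying \eqref{eq:C} coincide. Let $R=\sup r$. Each of the two extremals satisfies
\[
mx^\nabla=r\big(K(x^\nabla)+K^*(m/r)\big)\ge K(x^\nabla)+K^*(m/R).
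\]
From now on $(z,x,m,s)$ denotes their difference. Since $K$ and $K^*$ are even and convex, Corollary~\ref{cor:fin} gives
\begin{equation}\label{eq:tail}
\int_a^\infty\Big[K\Big(\frac{x^\nabla}{2}\Big)+K^*\Big(\frac{m}{2R}\Big)\Big]\nabla t<\infty .
\end{equation}

Suppose that $x\not\equiv0$, and apply Lemma~\ref{lem:osc}. Since $A_j\to0$, there are infinitely many $j$ with $A_{j+1}\le A_j$. Fix one of them, and write $v=v_j$ and $T=c_j-b_j$. By (i) and (ii), $A_j\le vT$, and the mean of $|m|$ over $]b_j,c_j]$ is at least $S_jT/2\ge e_0/(2v)$. By Jensen's inequality,
\[
\int_{b_j}^{c_j}K^*\Big(\frac m{2R}\Big)\nabla t\ge TK^*\Big(\frac{e_0}{4Rv}\Big).
\]

Next use the sign $\varsigma_{j+1}$, for which $x(c_j)=v$. Let $d\le b_{j+1}$ be the first point after $c_j$ with $x(d)\le v/2$, and put $h=d-c_j$. Then $hv/2\le A_{j+1}\le vT$, so $h\le2T$. Jensen's inequality and the monotonicity of $K(u)/u$ give
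\[
\int_{c_j}^dK\Big(\frac{x^\nabla}2\Big)\nabla t\ge hK\Big(\frac v{4h}\Big)\ge TK\Big(\frac v{8T}\Big).
\]

By Young's inequality, the sum of the two integrals is at least
\[
T\cdot\frac v{8T}\cdot\frac{e_0}{4Rv}=\frac{e_0}{32R}.
\]
This holds for arbitrarily large $b_j$, which contradicts \eqref{eq:tail}.
\end{proof}

When the weight is arbitrary, the answer depends on the time scale through the following property.

\begin{definition}
The time scale $\T$ is sparse if it contains no sequence $b_0<c_0<b_1<c_1<\cdots$ tending to infinity such that
\begin{equation}\label{eq:prod}
\lim_{N\to\infty}\prod_{j=0}^N\frac{b_{j+1}-c_j}{c_j-b_j}=0 .
\end{equation}
\end{definition}

Our counterexamples are quadratic. By this we mean that $\beta=0$, $K=v^2/2$, $P=p_1(t)u^2/2$ and $Q=p_0(t)w^2/2$, with continuous $p_0,p_1\ge1$. With $\kappa=1/r$, system \eqref{eq:EL} becomes
\begin{equation}\label{eq:lin}
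z^\nabla=x^\rho,\qquad x^\nabla=\kappa m,\qquad m^\nabla=p_1x^\rho+s^\rho,\qquad s^\nabla=-p_0z .
\end{equation}
For $x_a=z_a=0$ the weak maximizer is $x\equiv0$, so no other extremal is optimal. We need two observations.

First, the substitutions $z=z^\rho+\nu x^\rho$ and $m=m^\rho+\nu(p_1x^\rho+s^\rho)$ put \eqref{eq:lin} in the form of Lemma~\ref{lem:dep}. So we may use bounded measurable coefficients on an interval $]b,b']$ and then replace them by continuous ones that have prescribed values at $b$, obey a common bound, and are close in $L^1$. The solution changes as little as we wish.

Second, suppose that $[a,b]$ has at least three points. Then a solution with $z(a)=x(a)=0$ can be given any values $z(b)$, $x(b)$. Indeed, if these values are zero, then $E(b)=E(a)=0$, so $m=x=z=0$ on $]a,b]$. As $m(t)=m(a)+s(a)(t-a)$ there, we get $m(a)=s(a)=0$. The linear map $(m(a),s(a))\mapsto(z(b),x(b))$ is therefore bijective.

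\begin{theorem}\label{th:sparse}
The following are equivalent.
\begin{enumerate}
\item[(a)] The time scale $\T$ is sparse.
\item[(b)] For all data satisfying {\rm(H1)} and {\rm(H2)}, every extremal satisfying \eqref{eq:C} is the weak maximizer.
\end{enumerate}
If $\T$ is not sparse, then {\rm(b)} fails for a quadratic Lagrangian.
\end{theorem}

\begin{proof}
Suppose that (b) fails. By Theorem~\ref{th:nec}, two distinct extremals satisfy \eqref{eq:C}. Apply Lemma~\ref{lem:osc} to their difference. For $j\ge1$ there is $b_j'\in\,]c_{j-1},b_j]$ with $v_{j-1}(b_j'-c_{j-1})\le A_j$. Indeed, by (iii) we may take $\sigma(c_{j-1})$ if $c_{j-1}$ is right-scattered, and any point close enough to $c_{j-1}$ otherwise. By (ii), $v_j(c_j-b'_j)\ge A_j$. Hence
\[
\prod_{j=1}^N\frac{b'_{j+1}-c_j}{c_j-b'_j}\le\frac{A_{N+1}}{A_1}\longrightarrow0,
\]
and $\T$ is not sparse.

Conversely, let \eqref{eq:prod} hold, and put $\ell_j=c_j-b_j$ and $h_j=b_{j+1}-c_j$. We may assume that all $\ell_j\ge1$ and that $[a,b_0]$ has at least three points. If $\sigma(t)-t\ge1$ for large $t$, it suffices to discard some initial terms. Otherwise we can choose a new sequence with $\ell_j\ge2$ and $h_j\le1$. Define
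\[
\delta_j=\frac{2^{-j}h_j}{\ell_j+h_j},\qquad B_0=1,\qquad B_{j+1}=(1+2^{-j})\frac{h_j}{\ell_j}B_j .
\]
Then $B_j\to0$. We take $p_1\equiv1$. We construct $\kappa$, $p_0$ and a solution of \eqref{eq:lin} with $z(a)=x(a)=0$ such that, after multiplication by $(-1)^j$,
\begin{equation}\label{eq:ind}
0<z(b_j)<B_j,\qquad z(b_j)<-\ell_jx(b_j)<(1+\delta_j)z(b_j),
\end{equation}
and such that
\begin{equation}\label{eq:small}
|x|,\ |z|<2(B_j+B_{j+1})\quad\text{on }[b_j,b_{j+1}].
\end{equation}
This gives a nonzero extremal satisfying \eqref{eq:C}, and so disproves (b).

On $[a,b_0]$ take $\kappa=p_0=1$, and use the second observation to obtain \eqref{eq:ind} for $j=0$. Assume \eqref{eq:ind} for $j$, and write $b=b_j$, $c=c_j$, $b'=b_{j+1}$. The line $y(t)=z(b)+x(b)(t-b)$ satisfies $y(c)<0$ and $-B_{j+1}<y(b')<0$. Choose $w$ with
\[
|y(b')|<\ell_{j+1}w<(1+\delta_{j+1})|y(b')| .
\]
Let $d=\rho(b')$ if $b'$ is left-scattered, and let $d\in\,]c,b'[$ be close to $b'$ otherwise. Define $x$ to be constant on $[b,d]$ and affine on $[d,b']$, with $x(b')=w$. Then $z=y$ on $[b,d]$, and on $[d,b']$ the function $z$ equals $y$ or is as close to it as we wish. Thus \eqref{eq:small} holds, and so does \eqref{eq:ind} for $j+1$.

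It remains to find the coefficients. The set $D=\{t\in\,]b,c]:z(t)<0\}$ has positive measure; put $\gamma=\int_D|z|\nabla t>0$. Let $p_0=1+N\mathbf 1_D$, and define $s$ and $m$ by the last two equations of \eqref{eq:lin}. Then $m(t)$ is affine in $N$, with slope at least $\gamma(t-c)$ for $t\ge c$. On $]d,b']$ the quantity $t-c$ is bounded away from zero. So for large $N$ we have $m\ge x^\nabla>0$ there.

Put $\kappa=x^\nabla/m$ on $]d,b']$ and $\kappa=0$ on $]b,d]$. Then \eqref{eq:lin} holds on $]b,b']$ in integrated form. By the first observation, we may replace $\kappa$ and $p_0$ by continuous functions with $0<\kappa\le1\le p_0$ that take the values already chosen at $b$. The inequalities \eqref{eq:ind} and \eqref{eq:small} are strict, so they are preserved.
\end{proof}

\begin{corollary}
Statement {\rm(b)} holds if $\sigma(t)\ge2t$ for all large $t$, and it fails if $\liminf_{t\to\infty}\sigma(t)/t<2$. In particular, it fails on the half-line and on $h\mathbb{N}_0$. On $q^{\mathbb{N}_0}$, $q>1$, it holds if, and only if, $q\ge2$.
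\end{corollary}

\begin{proof}
In the first case, all but finitely many factors in \eqref{eq:prod} are at least $1$. In the second case, there are $\lambda<2$ and arbitrarily large pairs $c<b'\le\lambda c$ in $\T$. Choose $(c_j,b_{j+1})$ among them, with $c_j$ large compared with $b_j$. Then each factor is at most $\lambda/2$.
\end{proof}

In Theorem~\ref{th:sparse} we were free to choose the weight. On the half-line we now prescribe it. The idea is to stop $x$ abruptly, hold $z$ at a small height until a later time $b$, and then release it.

\begin{lemma}\label{lem:stroke}
There is an absolute constant $C\ge1$ with the following property. Let $\T$ be a real half-line, $r\in C^1$, and $b\ge c+1$. There is $\varepsilon_0>0$, depending only on $r$, $b$, $c$, and absolute if $r\equiv1$, such that the following holds. Let the data at $c$ and the number $0<\varepsilon\le\varepsilon_0$ satisfy
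\[
z(c)=0,\quad|x(c)|=v>0,\quad2\varepsilon|m(c)|\le v,\quad\varepsilon^2|s(c)|\le v,\quad\varepsilon^3(b-c)\le1 .
\]
Then there are $c'\in\,]b,b+1[$ and continuous $p_0$, $p_1$ on $[c,c']$, equal to $1$ at both ends, with
\[
1\le p_0\le Cr(c)\varepsilon^{-4},\qquad1\le p_1\le Cr(c)(b-c)\varepsilon^{-3},
\]
for which the solution of \eqref{eq:lin} has $z(c')=0$ and, with $v'=|x(c')|$,
\[
\frac{r(c)}{r(b)}\le\Big(\frac{v'}{v}\Big)^3\le C\,\frac{r(c)}{r(b)},\qquad|z|\le5\varepsilon v,\quad|x|\le4\max\{v,v'\}\ \text{ on }[c,c'].
\]
If $r\equiv1$, then also $\varepsilon|m(c')|+\varepsilon^2|s(c')|\le Cv$.
\end{lemma}

\begin{proof}
Assume that $x(c)=v$. Fix a smooth $\xi:\R\to[0,1]$ with $\xi(\theta)=1$ for $\theta\le1/2$ and $\xi(\theta)=0$ for $\theta\ge1$. Put $\theta=(t-c)/\varepsilon$ and $\mu=\varepsilon m(c)/(r(c)v)$, so that $|\mu|\le1/2$. On $[c,b]$ define
\[
x=v\Big[\xi(\theta)(1+\mu\theta+\theta^2)+(1-\xi(\theta))\frac{\varepsilon}{b-c}\Big],\qquad m=rx',\qquad z=\int_c^tx .
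\]
These functions have the given values at $c$. If $\varepsilon_0$ is small, then $\varepsilon v/(b-c)\le x\le3v$ and $\varepsilon v\le z(b)\le4\varepsilon v$. Also, $x\ge v/2$ and $m'-x\ge v\varepsilon^{-2}\ge s(c)$ for $\theta\le1/2$. On all of $[c,b]$,
\[
|m'-x|\le S:=C_0r(c)v\varepsilon^{-2},
\]
where $C_0\ge2$ is absolute.

Let $p_0=N$ for $\theta\le1/2$ and $p_0=1$ afterwards, and define $s$ by $s'=-p_0z$. Choose the constant $N$ so that $s(c+\varepsilon/2)=-S$. The integral of $z$ over $[c,c+\varepsilon/2]$ lies between $v\varepsilon^2/16$ and $3v\varepsilon^2/8$, and $|s(c)|\le S/2$. Hence $1\le N\le24C_0r(c)\varepsilon^{-4}$. Since $\varepsilon^3(b-c)\le1$, we have $-3S\le s(b)\le-S$. As $s$ is decreasing, $0\le m'-x-s\le4S$ on $[c,b]$. So $p_1=(m'-s)/x$ obeys the required bounds, and \eqref{eq:lin} holds on $[c,b]$.

For $t>b$ take $p_0=p_1=1$. As functions of $\tau=(t-b)/\varepsilon$, the quantities $Z=z/(\varepsilon v)$, $X=x/v$, $M=\varepsilon m/v$ and $\Sigma=\varepsilon^2s/v$ satisfy
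\[
Z'=X,\qquad X'=\frac{M}{r(b+\varepsilon\tau)},\qquad M'=\varepsilon^2X+\Sigma,\qquad\Sigma'=-\varepsilon^4Z .
\]
Their initial values obey $1\le Z_0\le4$, $0<X_0\le\varepsilon$, $M_0=0$ and $C_0r(c)\le-\Sigma_0\le3C_0r(c)$. For small $\varepsilon$ the solution is close to that of the limit system, uniformly in these data and on bounded intervals. In the limit $Z=Z_0-k\tau^3/6$, where $k=|\Sigma_0|/r(b)$. This cubic has a simple zero, at which
\[
\frac92C_0\frac{r(c)}{r(b)}\le|X|^3=\frac92kZ_0^2\le216\,C_0\frac{r(c)}{r(b)} .
\]
If $r\equiv1$, then $M$ and $\Sigma$ are bounded there by an absolute constant. So for suitable $C$ and $\varepsilon_0$, the function $z$ has a simple zero $c'$, and all the estimates for the solution hold strictly. They persist when $p_0$ and $p_1$ are replaced on $[c,b]$ by continuous functions that are close in $L^1$, obey the same bounds, and equal $1$ at $c$ and $b$.
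\end{proof}

\begin{theorem}\label{th:weight}
Let $\T$ be a real half-line and let $r\ge1$ be an unbounded $C^1$ function. Then some quadratic problem with weight $r$ has an extremal that satisfies \eqref{eq:C} and is not a weak maximizer. Consequently, for a monotone $C^1$ weight $r\ge1$, condition \eqref{eq:C} selects the weak maximizer for all $K$, $P$, $Q$ if, and only if, $r$ is bounded.
\end{theorem}

\begin{proof}
On $[a,a+1]$ take $p_0=p_1=1$ and the solution with $z(a)=x(a)=z(a+1)=0$ and $x(a+1)=1$. Starting from $c=a+1$, apply Lemma~\ref{lem:stroke} repeatedly. Each time choose $b\ge c+1$ with $r(b)\ge8Cr(c)$, and then $\varepsilon\le1$ small enough. Each step at least halves $v$ and advances time by more than $1$. The resulting nonzero extremal satisfies \eqref{eq:C}. The last assertion now follows from Theorem~\ref{th:main}.
\end{proof}

Unlike \eqref{eq:C}, square integrability of $z$ does not always select the maximizer when the weight is constant. The same two lemmas show which power growth of the coefficients it tolerates.

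\begin{theorem}\label{th:L2}
Let $\T$ be the real half-line $[1,\infty[$, and let the Lagrangian be quadratic with $r\equiv1$. If
\[
p_0(t)=O(t^2)\qquad\text{or}\qquad p_1(t)=O(t^{5/2}),
\]
then an extremal is the weak maximizer if, and only if, $z\in L^2$. For every $\eta>0$ there are $p_0=O(t^{2+\eta})$ and $p_1=O(t^{5/2+\eta})$ for which some extremal with $z\in L^2$ and $z\to0$ is not a weak maximizer.
\end{theorem}

\begin{proof}
The weak maximizer has $I<\infty$, hence $z\in L^2$. Suppose that another extremal has $z\in L^2$, and apply Lemma~\ref{lem:osc} to the difference. Here $m=x'$ and $z(c_j)=x(b_j)=0$. Fix $j\ge1$, use the sign $\varsigma_j$, and write
\[
c=c_{j-1},\quad v=v_{j-1},\quad h=b_j-c,\quad T=c_j-b_j,\quad\delta=\delta_j=\min\{1,(h+T)/c\}.
\]
Below, $\gamma$ and $\Gamma$ denote positive constants that do not depend on $j$ and may change from line to line.

By (iii), $x(c+\tau)\ge v-S_j\tau^2/2$ for $\tau\le h$. Hence $S_jh^2\ge2v$ and, as in \eqref{eq:brake}, $A_j\ge v\tau-S_j\tau^3/6$ for all $\tau\ge0$. By \eqref{eq:fall}, $A_j\le v_jT-S_jT^3/3$. The choice $\tau=2^{1/3}T$ gives $v_j\ge2^{1/3}v_{j-1}$. We claim that
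\begin{equation}\label{eq:hump}
\int_c^{c_j}z^2\,dt\ge\gamma v^2\delta^3 .
\end{equation}
Granting this, $\delta_j\le\Gamma v_{j-1}^{-2/3}$, so $\sum\delta_j<\infty$. Then $\prod(c_j/c_{j-1})<\infty$, which contradicts $c_j\to\infty$.

Suppose first that $T\ge h$. By (ii), $A_j\ge S_jT^3/6\ge vT/3$, and $z$ is concave on $[b_j,c_j]$. So the integral is at least $A_j^2T/3$. Since $T\ge\delta/2$, this proves \eqref{eq:hump}.

Suppose now that $T<h$. Put
\[
\theta=\delta c/8\le h/4,\quad\tau=\delta c^{-1/2}/8\le\theta,\quad B=z(c+2\theta),\quad U=\max\{0,-s(c+\tau)\}.
\]
On $[c,b_j]$ the function $z$ increases and $s$ decreases. Also $m(c)\ge0$ and $s(c)\ge0$, by Step 2 of Lemma~\ref{lem:osc}. Thus $x''\ge-U$ on $[c,c+\tau]$, and
\[
B\ge v\tau-U\tau^3/6 .
\]
We show that $U\tau^3\le\Gamma B$. If $p_0=O(t^2)$, then $U\le\Gamma c^2\tau B$, and $c^2\tau^4\le1$. If $p_1=O(t^{5/2})$ and $U>0$, then $U\le-s=p_1x-x''$ on $[c+\theta,c+2\theta]$. Multiply by a fixed nonnegative bump function rescaled to this interval, and integrate by parts twice. Since $x\ge0$, we get
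\[
U\theta\le\Gamma(c^{5/2}+\theta^{-2})B .
\]
This suffices, because $c^{5/2}\tau^3\le\theta$ and $\tau\le\theta$. In both cases $B\ge\gamma v\tau$. Hence the integral in \eqref{eq:hump} is at least $2\theta B^2\ge\gamma v^2\delta^3$, and the claim is proved.

For the counterexample let $\alpha=\eta/4$. With $C$ as in Lemma~\ref{lem:stroke}, choose $\Lambda$ such that $\Lambda^{1/2}\ge2C$ and $\Lambda^{2\alpha}>C$. Start as in the proof of Theorem~\ref{th:weight}, and apply the lemma successively with
\[
b=\Lambda^j,\qquad\varepsilon=b^{-1/2-\alpha},\qquad j=j_0,j_0+1,\dots
\]
For large $j_0$ its hypotheses hold at the first step. They pass to each later step, because $v'\ge v$, $\varepsilon|m(c')|+\varepsilon^2|s(c')|\le Cv$, and $\varepsilon$ is divided by at least $2C$.

At step $j$ we have $v^2\le C^j$ and $z^2\le25C^j\Lambda^{-(1+2\alpha)j}$, on an interval of length at most $\Lambda^j$. So $z\in L^2$ and $z\to0$. On the same interval $p_0\le Cb^{2+4\alpha}$ and $p_1\le Cb^{5/2+3\alpha}$, while $b\le\Lambda t$ for $j>j_0$. This gives the stated growth.
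\end{proof}

\begin{remark}
The argument that excludes a nontrivial $L^2$ solution with $z(1)=z'(1)=0$ needs only $p_1\ge0$. When $p_0\ge1$, the deficiency index of $z''''-(p_1z')'+p_0z$ equals the number of independent $L^2$ solutions, and adding a constant to $p_0$ does not change the index \cite{Nai}. So for continuous $p_0,p_1\ge0$ this expression is limit-$2$ whenever $p_0=O(t^2)$ or $p_1=O(t^{5/2})$. Both exponents are sharp: in the counterexample, the constructed solution and the weak maximizers span a three-dimensional space of $L^2$ solutions.
\end{remark}

Theorem~\ref{th:L2} shows that the condition $x\to0$ cannot be removed from Theorem~\ref{th:main}. The next example shows that $z\to0$ cannot be weakened to boundedness. The last one shows that the theorem does not extend to a second integral.

\begin{example}
On the real half-line $[0,\infty[$ let $r=p_0=1$ and $p_1=2+2te^t$. Then $z=2-e^{-t}$, $x=e^{-t}$, $m=-e^{-t}$, $s=-2t-e^{-t}$ solves \eqref{eq:lin}. Here $x\to0$ and $z$ is bounded. By Theorem~\ref{th:nec}, this extremal is not a weak maximizer.
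\end{example}

\begin{example}\label{ex:two}
On the real half-line $[0,\infty[$ consider the Lagrangian
\[
-\tfrac12\big((x')^2+p_2x^2+p_1z^2+p_0y^2\big),\qquad z'=x,\quad y'=z .
\]
That positive coefficients can behave unexpectedly in order six was discovered by Kauffman \cite{Kau77}. The function
\[
y(t)=\cos t\,\exp\Big(\frac t{16}-\frac14\int_0^t\cos^2\tau\,d\tau\Big)
\]
tends to zero with all its derivatives. It solves $\mathcal By:=y''-y'/8+ky=0$, where
\[
k=\tfrac{257}{256}-\tfrac12\sin2t-\tfrac1{16}\cos^4t>\tfrac7{16}.
\]
Let $W=Ne^{Nt}$. For test functions $\varphi$, integration by parts gives
\[
\int\big[((\mathcal B\varphi)')^2+W(\mathcal B\varphi)^2\big]=\int\big[(\varphi''')^2+p_2(\varphi'')^2+p_1(\varphi')^2+p_0\varphi^2\big],
\]
with $p_2=W+O(1)$, $p_1=W(N/8+O(1))$ and $p_0=W(N^2k+O(N))$, uniformly in $t$. For large $N$ all three coefficients exceed $1$. Since $\mathcal By=0$, the path $x=y''$ is an extremal of the resulting Lagrangian, and $(x,z,y)\to0$. Its payoff is $-\infty$, because $\int p_0y^2=\infty$. A cutoff of $y$ has the same initial state and a finite payoff, so this extremal is not a weak maximizer.
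\end{example}

\end{document}
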